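# CORNER EDDIES IN THE OPTIMAL CONTROL OF THE STOKES EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow viscous flow in a corner of angle below $146.3^\circ$ typically contains an infinite sequence of Moffatt eddies, and reducing them is the aim of a well-known test problem in distributed flow control. We ask whether the optimal control of a tracking-type problem in a convex polygon removes them. For desired states that are smooth at the corner there is a critical angle of $48.6^\circ$ for velocity tracking, and of $81.9^\circ$ if the pressure is also tracked. For square integrable desired states the angles are $81.9^\circ$ and $126.3^\circ$. Below the critical angle ($45^\circ$ excepted in the first case), suitable desired states clear a neighbourhood of the corner of eddies. Above it, provided the uncontrolled flow contains the leading Moffatt mode, infinitely many eddies survive for all but isolated values of the regularization parameter $\beta$. We dispense with this proviso at a right angle, when the desired states are smooth and the desired velocity has nonzero curl at the corner. The eddies then survive for almost every choice of weights, and under pure velocity tracking they survive for every small $\beta$ and shrink exactly like $\beta^{1/4}$. This covers the driven cavity problem of Rees and Wathen, whose corner eddies can nevertheless be removed by a singular desired pressure.

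**1. Introduction.** Consider a slow viscous flow in a bounded convex polygon $\Omega\subset\mathbb R^2$, on which we may act with a body force $u$. Given desired states $\hat v,\hat p\in L^2(\Omega)$ and weights $\beta>0$, $\delta\ge0$, we choose the force by solving

$$\min\ \tfrac12\|v-\hat v\|_{L^2}^2+\tfrac\delta2\|p-\hat p\|_{L^2}^2+\tfrac\beta2\|u\|_{L^2}^2 \tag{1.1}$$

$$\text{s.t.}\quad -\Delta v+\nabla p=u,\quad \nabla\cdot v=0\ \text{ in }\Omega,\qquad v=w\ \text{ on }\partial\Omega .$$

Rees and Wathen [20] developed preconditioners for this problem. They tested them on a driven cavity, with the stated purpose of reducing the Moffatt eddies in its corners. An uncontrolled corner holds infinitely many such eddies, so it is natural to ask whether the optimal control gets rid of them and, if it does not, by how much it reduces them.

We place a vertex at the origin, so that near it $\Omega$ is the sector $|\theta|<\alpha$ of angle $\omega=2\alpha$. We assume that $w=0$ on the two walls near this vertex. There we write $v=\nabla^\perp\psi=(\psi_y,-\psi_x)$, where the stream function $\psi$ is *clamped*: it vanishes on the walls together with its gradient. Then $\Delta^2\psi=\operatorname{curl}u$.

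An *eddy* is a connected component of a set $\{\psi>t\}$ or $\{\psi<t\}$ whose closure lies in $\Omega$. It traps fluid and contains a stagnation point. The flow has a *cascade* if a sequence of eddies converges to the corner. It is *eddy-free* if $v\neq0$ at every point of $\Omega$ sufficiently near the corner. *Smooth* will mean $C^\infty$ up to the boundary near the corner.

Cavity data are discontinuous, so we assume only that $w\in W^{1/3,3/2}(\partial\Omega)$, with zero net flux. The Stokes problem with prescribed force, divergence and boundary values is well posed in $W^{1,q}\times L^q/\mathbb R$ for $q=3/2$ and $q=2$ [16]. Let $(v_0,p_0)\in W^{1,3/2}\times L^{3/2}$ be the uncontrolled flow, normalized by $\int p_0=\int\hat p$. Then

$$v=v_0+S_vu,\qquad p=p_0+S_pu,\qquad \textstyle\int S_pu=0,$$

where $(S_v,S_p):L^2\to H^2\times H^1$ is bounded [11]. If $p_0\notin L^2$, we drop the term $\frac\delta2\|p_0-\hat p\|^2$, which is independent of $u$, from (1.1). The unique optimal control satisfies

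$$\beta u=S_v(\hat v-v_0-S_vu)+\delta S_p^*(\hat p-p_0-S_pu), \tag{1.2}$$

or equivalently, with an adjoint pressure $\mu$,

$$-\beta\Delta u+\nabla\mu=\hat v-v,\qquad \beta\,\nabla\cdot u=\delta(p-\hat p),\qquad u=0\ \text{ on }\partial\Omega. \tag{1.3}$$

Multiplying by a cut-off and using uniqueness in $W^{1,3/2}$ shows that $(v_0,p_0)$, and then $(u,\mu)$, belong to $H^1\times L^2$ near the corner.

In Sections 2.1–2.3 we find the angles that separate persistence of the eddies from their removal. The result on persistence needs a certain coefficient to be nonzero. In Sections 2.4 and 2.5 we prove that it is nonzero at a right angle for $\delta=0$ and small $\beta$, if $\hat v$ is smooth with nonzero curl at the corner, and we find the size of the eddies in that case. Section 3 applies the results to the driven cavity.

**2. The controlled flow near a corner.** The exponents of Stokes flow in a corner were found by Dean and Montagnon [8] and interpreted as eddies by Moffatt [17]. The rigorous expansions are due to Kondrat'ev [12]; see [7, 13] for the Stokes system. Coffman [6] proved a related oscillation theorem for clamped plates, and the eddies of the cavity have been computed in detail [3, 15].

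Two papers are closest to ours. Moffatt and Duffy [18] showed that a locally forced solution and a corner eigenfunction can exchange dominance at a critical angle. This is the mechanism of Sections 2.2 and 2.3, although here the force is itself unknown. Branicki and Moffatt [5] studied corner eddies in oscillatory Stokes flow by numerical and asymptotic methods, and their equation is the one that we meet when $\delta=0$.

In the control literature, Kunisch and Vexler [14] designed cost functionals for vortex reduction, Drăgănescu and Soane [9] analysed multigrid for (1.1), and Gong, Mateos, Singler and Zhang [10] determined the corner regularity of optimal boundary controls. We know of no earlier result on the eddies of the solution of (1.1).

**2.1. Corner expansions.** We write $f=O_m(r^s)$ if the norm of $f(R\,\cdot)$ in $H^m(\{\frac12<r<1,\ |\theta|<\alpha\})$ is at most $CR^s$ for all small $R$. This gives the corresponding pointwise bounds on derivatives of order up to $m-2$. An exponent $s-$ means every exponent below $s$, and $s+$ means some exponent above $s$.

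Throughout we assume that $\omega<\omega_M\approx146.3^\circ$, Moffatt's angle. We recall the homogeneous solutions, or *modes*, of positive degree [13, 17]. One is the constant pressure, which has zero velocity and exponent 1. The others have clamped stream functions $r^{\lambda+1}F_\lambda(\theta)$, where

$$\sin\lambda\omega\pm\lambda\sin\omega=0,\qquad\lambda\ne1 . \tag{2.1}$$

The upper sign gives even $F_\lambda$ and the lower sign odd $F_\lambda$. All these roots are simple and nonreal.

The leading pair is even. From now on we denote it by $\lambda=\xi+i\eta$ and $\bar\lambda$, with $\eta>0$, and we write $F=F_\lambda$. It satisfies

$$\pi<\xi\omega<3\pi/2 .$$

The other even roots have real part above $3\pi/\omega$, and the odd roots have real part above $2\pi/\omega$.

The function $\xi(\omega)$ is strictly decreasing. To see this, put $\sigma=\omega^{-1}\sin\omega$ and $\lambda\omega=z_1+iz_2$. Differentiating (2.1) gives

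$$\left|\frac{d\log z_1}{d\log\sigma}\right|=\frac{1-z_2/(\sinh z_2\cosh z_2)}{(1-z_2\coth z_2)^2+z_1^2\tanh^2z_2}\le\frac1{z_1^2}<\frac1{\pi^2},$$

while $|d\log\sigma/d\log\omega|=1-\omega\cot\omega<5$. Thus $\xi=z_1/\omega$ decreases, from $\infty$ to about $1.76$. We define $\omega_j$ by $\xi(\omega_j)=j$. Solving (2.1) gives

$$\omega_5\approx48.6^\circ,\qquad\omega_3\approx81.9^\circ,\qquad\omega_2\approx126.3^\circ .$$

Such angles are familiar as regularity thresholds; see, for example, [4].

We use the expansion theorem [7, 12] in the following form. The small loss in the exponent comes from passing to weighted Sobolev norms.

LEMMA 2.1. *Let $m\ge0$ and $s>0$. Suppose that, near the corner, $(V,P)\in H^1\times L^2$ satisfies $V=0$ on the walls and*

$$-\Delta V+\nabla P=O_m(r^{s-2}),\qquad\nabla\cdot V=O_{m+1}(r^{s-1}).$$

*Then $(V,P)$ is a linear combination of the modes whose exponents have real part in $(0,s)$, plus a remainder in $O_{m+2}(r^{s-})\times O_{m+1}(r^{(s-1)-})$. The coefficients and the remainder are bounded linearly by the local $H^1\times L^2$ norm and the constants in the hypotheses.*

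In particular, if $u=O_0(r^{s-2})$ for some $s>\xi$, then

$$\psi=\operatorname{Re}\big(c\,r^{\lambda+1}F(\theta)\big)+O_3(r^{(\xi+1)+}). \tag{2.2}$$

We call $c\in\mathbb C$ the *Moffatt coefficient*, and we write $c_0$ for that of the uncontrolled flow.

Suppose that $c\neq0$, and let $\theta_1<\theta_2$ be consecutive zeros of $F$ in $[-\alpha,\alpha]$. Since $F$ is analytic, $F=|F|e^{i\Theta}$ with $\Theta$ continuous on $[\theta_1,\theta_2]$. Consider the cells

$$\{\theta_1\le\theta\le\theta_2,\quad|\eta\log r+\Theta(\theta)+\arg c+n\pi|\le\pi/2\}.$$

On the $n$th cell, $r$ is comparable to $r_n=e^{-n\pi/\eta}$. The leading term of (2.2) vanishes on the boundary of the cell and reaches size $r_n^{\xi+1}$ inside, whereas the remainder is $o(r_n^{\xi+1})$. Every cell with large $n$ therefore contains an eddy.

For the opposite conclusion, call a real clamped profile $f(\theta)$ *nondegenerate* if its interior zeros are simple and $f''(\pm\alpha)\ne0$. For such a profile, $|\nabla(r^{s+1}f)|$ is bounded below by a positive multiple of $r^s(\alpha-|\theta|)$. The gradient of a clamped function in $O_4(r^{(s+1)+})$ is $o(r^s)(\alpha-|\theta|)$. This gives our two criteria.

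LEMMA 2.2. *If (2.2) holds with $c\ne0$, the flow has a cascade. If $\psi=r^{s+1}f(\theta)+O_4(r^{(s+1)+})$ with $s>0$ and $f$ nondegenerate, the flow is eddy-free.*

**2.2. Persistence of the eddies.** The control is itself a Stokes velocity, by (1.3), and so it decays at the corner. We distinguish three cases.

(a) In general $u\in H^1$ near the corner and $u=0$ on the walls. Poincaré's inequality gives $u=O_0(r^0)$, so (2.2) holds if $\xi<2$.

(b) Let $\delta=0$, or let $\hat p$ be smooth. We have $S_pu\in H^1$, and $p_0\in H^1$ near the corner by Lemma 2.1. An $H^1$ function lies in every $L^q$ with $q<\infty$, so it is $O_1(r^{0-})$. An $L^2$ function is $O_0(r^{-1})$. Applying Lemma 2.1 to (1.3) gives $u=O_2(r^{1-})$, so (2.2) holds if $\xi<3$.

(c) Let $\delta=0$ and let $\hat v$ be smooth. Then $v=O_2(r^{1-})$, so $\hat v-v$ is a constant vector plus $O_0(r^{1-})$. The constant is a gradient and can be absorbed in $\mu$. Hence $u=O_2(r^{\min(3,\xi)-})$, and (2.2) holds if $\xi<5$.

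In each case these estimates apply to the terms on the right of (1.2) with an arbitrary $u\in L^2$. Consequently

$$c=c_0+\beta^{-1}\big(\ell_1(u)+\delta\,\ell_2(u)\big),$$

where $\ell_1$ and $\ell_2$ are continuous affine functionals on $L^2$ that do not depend on the weights. The second is omitted when we restrict to $\delta=0$.

Now (1.2) determines $u$ by inverting the positive definite operator $\beta I+S_v^2+\delta S_p^*S_p$. Thus $u\in L^2$ is real analytic on $\{\beta>0,\ \delta\ge0\}$, and it is $O(1/\beta)$ as $\beta\to\infty$. We say that a statement holds *for all but isolated $\beta$* if the exceptions have no accumulation point in $(0,\infty)$. Lemma 2.2 now yields our first result.

THEOREM 2.3. *Let $\omega<\omega_M$, and assume one of the following:*

*(a) $\omega>\omega_2$;*

*(b) $\omega>\omega_3$, and either $\delta=0$ or $\hat p$ is smooth;*

*(c) $\omega>\omega_5$, $\delta=0$ and $\hat v$ is smooth.*

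*Then the Moffatt coefficient $c(\beta,\delta)$ of the optimal flow is real analytic in $\beta$, and tends to $c_0$ as $\beta\to\infty$. In case (b) with smooth $\hat p$, it is real analytic on $(0,\infty)\times[0,\infty)$. If $c_0\neq0$, the optimal flow has a cascade for all but isolated $\beta$.*

Boundary data with $c_0\ne0$ exist in every such polygon: take the trace of $\nabla^\perp\operatorname{Re}(r^{\lambda+1}F)$.

**2.3. Removal of the eddies.** We next show that none of these angles can be lowered. In each case we compute the leading term of the control and then the flow that it drives.

*Pressure tracking.* Let $\delta>0$, $0\le b<1$ and $\xi>3-b$, and let $\hat v$ be smooth. If $b>0$, suppose that $\hat p-r^{-b}$ is smooth and put $\kappa=-1$. If $b=0$, suppose that $\hat p$ is smooth and put $\kappa=p(0)-\hat p(0)$.

Since $u=O_0(r^0)$ and $\xi>2$, Lemma 2.1 gives $p=p(0)+O_1(r^{1-})$. In both cases, therefore,

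$$\beta\,\nabla\cdot u=\delta\kappa\,r^{-b}+O_1(r^{(-b)+}).$$

Put $n_1=2-b$, $n_2=4-b$ and $j(\theta)=b^{-1}\sin b\theta$. When $b=0$ we interpret $j(\theta)$ as $\theta$ and $b\cot b\theta$ as $1/\theta$. Define $U=r^{1-b}(U_1e_r+U_2e_\theta)$ by

$$U_1=\frac{1-A_1\cos b\theta}{n_1}-A_2\cos n_1\theta,\qquad U_2=A_1j(\theta)+A_2\sin n_1\theta .$$

Then

$$\nabla\cdot U=r^{-b},\qquad\operatorname{curl}U=A_1\frac{n_1^2-b^2}{n_1}\,r^{-b}j(\theta).$$

The curl is harmonic, so $\Delta U$ is the gradient of a locally square integrable function. The field $U$ vanishes on the walls if

$$A_2=-\frac{A_1j(\alpha)}{\sin n_1\alpha},\qquad A_1\,j(\alpha)\,(b\cot b\alpha-n_1\cot n_1\alpha)=1 .$$

As $t\cot t$ decreases on $(0,\pi)$, these equations have a solution with $A_1>0$. Two applications of Lemma 2.1 give

$$u=\frac{\delta\kappa}\beta\,U+O_2(r^{(1-b)+}),\qquad\psi=\frac{\delta\kappa}\beta\,r^{4-b}f(\theta)+O_4(r^{(4-b)+}).$$

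Here $r^{4-b}f$ is the clamped solution of $\Delta^2(r^{4-b}f)=\operatorname{curl}U$, which exists because $1<3-b<\xi$. Its profile has the form

$$f=a_0\,j(\theta)+a_1\sin n_1\theta+a_2\sin n_2\theta,\qquad a_0\ne0 .$$

We claim that $f$ is nondegenerate. From $(3-b)\omega<3\pi/2$ we obtain $n_2\alpha<9\pi/8$. The derivative of $\sin(n_2\theta)/j(\theta)$ has the sign of

$$n_2\cos n_2\theta-b\cot b\theta\,\sin n_2\theta .$$

This is negative for $0<n_2\theta<\pi$, again because $t\cot t$ decreases. For $\pi\le n_2\theta<9\pi/8$ it is at most $-n_2\cos\frac\pi8+\theta^{-1}\sin\frac\pi8<0$. Now $f''+n_1^2f$ is a combination of $j$ and $\sin n_2\theta$ in which the coefficient of $j$ is nonzero. It therefore has at most one zero in $(0,\alpha]$, counted with multiplicity.

Let $h=f/\sin n_1\theta$, which is smooth on $[0,\alpha]$. The function $h'\sin^2n_1\theta$ vanishes at $0$ and has derivative $(f''+n_1^2f)\sin n_1\theta$. By Rolle's theorem, $h'$ has at most one zero in $(0,\alpha]$, counted with multiplicity. Since $h(\alpha)=h'(\alpha)=0$, it follows that $h''(\alpha)\ne0$ and that $h\ne0$ on $[0,\alpha)$. This proves the claim, and so the flow is eddy-free whenever $\kappa\neq0$.

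When $b=0$, the value $p(0)$ is the coefficient of the constant mode. By the argument of Section 2.2 it is analytic in $\beta$ and tends to $p_0(0)$ as $\beta\to\infty$.

*Velocity tracking with a rough desired state.* Let $\delta=0$ and $\xi>3$. Choose $s\in(3,\min(\xi,4))$ with $\cos((s-1)\alpha)\ne0$. Choose also an even $C^\infty$ clamped profile $f$, positive on $(-\alpha,\alpha)$, such that

$$f''(\alpha)=1,\qquad f'''(\alpha)=-(s-1)\tan((s-1)\alpha).$$

Then

$$\phi=r^{s-1}\left(\frac{\cos((s-1)\theta)}{\cos((s-1)\alpha)}-f''-(s+1)^2f\right)$$

is clamped, and $\Delta^2(r^{s+1}f)=-\Delta\phi$. We take

$$\hat v=-\Delta\nabla^\perp\phi, \tag{2.3}$$

which is $O(r^{s-4})$ and hence in $L^2(\Omega)$. Since $v=O_2(r^{1-})$, Lemma 2.1 gives $\beta u=\nabla^\perp\phi+O_2(r^{3-})$. It then gives $\beta\psi=r^{s+1}f+O_4(r^{(s+1)+})$, so the flow is eddy-free.

*Velocity tracking with a smooth desired state.* Let $\delta=0$ and $\xi>5$, and let $\hat v$ be smooth with $\gamma=\operatorname{curl}\hat v(0)\ne0$. By case (b) of Section 2.2 and Lemma 2.1, $v=O_2(r^{3-})$. Up to a gradient, therefore, $\hat v-v=\frac\gamma2(-y,x)+O_0(r^2)$.

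Write $t=\cos2\theta$ and $t_0=\cos\omega$, and put

$$\phi=r^4(t-t_0)^2,\qquad f=\frac{(t-t_0)^2\,\ell(t)}{36(8t_0^4-6t_0^2+3)},\qquad\ell(t)=t_0(1+2t_0^2)\,t-3+8t_0^2-8t_0^4 .$$

Both $\phi$ and $r^6f$ are clamped. The coefficients of $1$ and $\cos2\theta$ in $f$ are $-(1+2t_0^2)/72$ and $t_0/16$, and the terms in $\cos4\theta$ and $\cos6\theta$ contribute biharmonic functions to $r^6f$. Hence

$$\Delta^2\phi=32(1+2t_0^2),\qquad\Delta^2(r^6f)=-\Delta\phi .$$

With $\Gamma=\gamma/(32\beta(1+2t_0^2))$, Lemma 2.1 gives

$$u=\Gamma\,\nabla^\perp\phi+O_2(r^{4-}),\qquad\psi=\Gamma r^6f+O_4(r^{6+}).$$

As $\ell$ is linear, $f$ is nondegenerate unless $\ell$ vanishes at $t_0$ or at $1$. We find

$$\ell(t_0)=3(1-t_0^2)(2t_0^2-1),\qquad\ell(1)=(1-t_0)(8t_0^3+6t_0^2-2t_0-3).$$

The second value is positive, because $t_0>\cos50^\circ>0.64$. The first vanishes only when $\omega=45^\circ$. We collect these results.

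THEOREM 2.4. *The optimal flow is eddy-free in each of the following cases.*

*(a) $\omega<\omega_2$, $\delta>0$, and $\hat v$ and $\hat p-r^{-b}$ are smooth, where $\max(0,3-\xi)<b<1$.*

*(b) $\omega<\omega_3$, $\delta>0$, $\hat v$ and $\hat p$ are smooth, and $p(0)\ne\hat p(0)$. The last condition holds for all but isolated $\beta$ if $p_0(0)\ne\hat p(0)$.*

*(b′) $\omega<\omega_3$, $\delta=0$, and $\hat v$ is given by (2.3).*

*(c) $\omega<\omega_5$, $\omega\ne45^\circ$, $\delta=0$, and $\hat v$ is smooth with $\operatorname{curl}\hat v(0)\ne0$.*

*Cases (a), (b′) and (c) hold for every $\beta>0$ and all admissible boundary data.*

**2.4. A model problem in the quadrant.** The expansion theorem does not tell us whether a given coefficient vanishes, and this is why Theorem 2.3 assumes $c_0\neq0$. We now work towards removing that assumption when $\omega=\pi/2$, where $2<\xi<3$.

Take the sector to be the quadrant $Q=\{x,y>0\}$, and let $B_R=Q\cap\{r<R\}$. For $\operatorname{Re}k>0$, set $\mathcal L_k=\Delta^2-k^2\Delta$.

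Suppose that $\chi\in H^2(B_1)$ is clamped and that $g=\mathcal L_k\chi$ is bounded. Then $\nabla^\perp\chi$ is a Stokes velocity with force

$$-k^2\nabla^\perp\chi+(-y,x)\int_0^1t\,g(tx,ty)\,dt .$$

Two applications of Lemma 2.1 give

$$\chi=A\,r^{\lambda+1}F+A^*r^{\bar\lambda+1}\bar F+O_3(r^{4-}),\qquad|A|+|A^*|\le C\big(\|\chi\|_{H^2(B_1)}+\|g\|_\infty\big). \tag{2.4}$$

Let $X_k(x)=x-(1-e^{-kx})/k$, so that $\mathcal L_k(X_k(x)X_k(y))=2k^2e^{-k(x+y)}$. By the Lax–Milgram lemma and Hardy's inequality, there is a unique clamped $W_k$ with $\nabla W_k\in H^1(Q)$ and

$$\mathcal L_kW_k=k^2e^{-k(x+y)} .$$

It depends holomorphically on $k$. Our model flow is

$$\Psi_k=X_k(x)X_k(y)-2W_k .$$

It is clamped, symmetric in $x$ and $y$, and satisfies $\mathcal L_k\Psi_k=0$. At large scales it resembles the stagnation point flow $xy$.

For $t>0$ we have $\Psi_{tk}=t^{-2}\Psi_k(t\,\cdot)$, and $\Psi_1$ is real. By analytic continuation, the coefficients of $\Psi_k$ in (2.4) are

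$$A=A_0k^{\lambda-1},\qquad A^*=\bar A_0k^{\bar\lambda-1}, \tag{2.5}$$

for a constant $A_0$.

We show by contradiction that $A_0\ne0$. The idea is that a flow without the leading mode would be smooth enough to admit a test function of high order, for which the equation is positive definite.

Take $k=1$, drop the subscript, and suppose that $A_0=0$. By symmetry $\Psi$ contains no odd modes, and the remaining even exponents have real part above $6$. Repeated use of Lemma 2.1 therefore gives $\Psi=O_m(r^{7+})$ for every $m$. Away from the corner, elliptic estimates on unit squares show that every derivative of $\nabla W$ is square integrable.

Define

$$g_W(x)=W_{yy}(x,0),\qquad g(x)=\Psi_{yy}(x,0)=X(x)-2g_W(x).$$

Near zero, $|g^{(n)}(x)|\le C_nx^{5+\epsilon-n}$ for some $\epsilon>0$ and all $n$. It follows that the even extension of $g'-1$ belongs to $H^{9/2+\epsilon'}(\mathbb R)$ for some $\epsilon'>0$.

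We now reduce the problem to an equation for this wall vorticity, as in the classical superposition method [15]. Denote sine transforms by a tilde, with dual variables $\sigma,\tau>0$, and write $s=\sigma^2$ and $t=\tau^2$. Put

$$G(s)=-\frac1{s(1+s)}-\frac{2\tilde g_W(\sigma)}\sigma .$$

Then $sG(s)$ is the cosine transform of $g'-1$. Let $\nu$ be the real measure on $[0,\infty)$ defined by

$$\int\varphi\,d\nu=\frac\pi2\,\varphi(0)+\int_0^\infty\varphi(t)\,tG(t)\,d\tau .$$

The regularity of $g'-1$, and Fourier inversion with $g'(0)=g'''(0)=0$, give

$$\int(1+t)^2\,d|\nu|<\infty,\qquad\int d\nu=\int t\,d\nu=0 . \tag{2.6}$$

The double sine transform of the equation for $W$ is

$$(s+t)(s+t+1)\,\widetilde W=\frac{\sigma\tau}{(1+s)(1+t)}-\tau\,\tilde g_W(\sigma)-\sigma\,\tilde g_W(\tau).$$

In terms of $G$, this reads

$$2\widetilde W=\sigma\tau\left[\frac1{st(1+s)(1+t)}+\frac{G(s)+G(t)}{(s+t)(s+t+1)}\right].$$

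The boundary condition $W_y(x,0)=0$ says that $\int_0^\infty\tau\widetilde W\,d\tau=0$ for almost every $\sigma$. Carrying out the elementary integrals, we obtain

$$\frac\pi2\big(\sqrt{s+1}-\sqrt s\big)\,G(s)+\int\left(\frac1{s+t}-\frac1{s+t+1}\right)d\nu(t)=0 . \tag{2.7}$$

We multiply (2.7) by

$$q(s)=6s^5+15s^4+10s^3$$

and integrate with respect to $d\nu(s)$ over $s>0$. The atom at zero plays no part in this outer integration, since $q$ vanishes there to third order. The first term gives

$$J=\frac\pi2\int_0^\infty q(s)\big(\sqrt{s+1}-\sqrt s\big)\,s\,G(s)^2\,d\sigma\ge0 .$$

Write the second term as $I_0-I_1$, and let $m_2=\int t^2\,d\nu$. The vanishing moments in (2.6) imply that

$$\int\frac{d\nu(t)}{s+t}=\frac1{s^2}\int\frac{t^2\,d\nu(t)}{s+t}.$$

Hence

$$I_0=\iint\frac{(6s^3+15s^2+10s)\,t^2}{s+t}\,d\nu\,d\nu=3m_2^2+15\iint\frac{s^2t^2}{s+t}\,d\nu\,d\nu .$$

The double integrals converge absolutely by (2.6). In the last step we symmetrized, which replaces $s^3t^2/(s+t)$ by $s^2t^2/2$ and $st^2/(s+t)$ by $st/2$.

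For $I_1$, put $S=s+\frac12$ and $T=t+\frac12$. Then

$$q=6S^5-5S^3+\tfrac{15}8S-\tfrac12,\qquad\int d\nu=\int T\,d\nu=0,\qquad\int T^2\,d\nu=m_2 .$$

The same calculation shows that $6S^5$ contributes $3m_2^2$ and that $S^3$ contributes zero. The term in $S$ also contributes zero, since $S/(S+T)$ symmetrizes to $\frac12$. Thus

$$I_1=3m_2^2-\frac12\iint\frac{d\nu\,d\nu}{s+t+1},$$

and we arrive at

$$J+15\iint\frac{s^2t^2}{s+t}\,d\nu\,d\nu+\frac12\iint\frac{d\nu\,d\nu}{s+t+1}=0 .$$

Both double integrals are nonnegative, as we see by writing $1/z=\int_0^\infty e^{-\varrho z}\,d\varrho$. So $J=0$, and hence $G=0$. But then $\int d\nu=\pi/2$, contradicting (2.6). This establishes the following.

THEOREM 2.5. *The constant $A_0$ in (2.5) is nonzero.*

**2.5. Small regularization parameter.** Let $\omega=\pi/2$ and $\delta=0$, and let $\hat v$ be smooth on $\overline{B_\rho}$ with $\gamma=\operatorname{curl}\hat v(0)\ne0$. We take $\rho$ so small that $B_\rho\subset\Omega$ and $w=0$ on its walls. Constants in this section do not depend on $\beta$.

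As is usual for such problems (see, for example, [2]), we combine the state and the control in one complex field, $V=v+i\sqrt\beta\,u$. By (1.1) and (1.3),

$$-\Delta V+\nabla\Pi=i\beta^{-1/2}(\hat v-V),\qquad\nabla\cdot V=0,$$

for some pressure $\Pi$. Comparing the optimal cost with that of $u=0$ gives $\|V\|_{L^2}\le C$.

Let $\chi_0$ be the clamped stream function of $V$, so that $\psi=\operatorname{Re}\chi_0$, and set

$$\chi=\beta^{-1/2}\chi_0(\beta^{1/4}\,\cdot),\qquad L=\rho\beta^{-1/4},\qquad\|\phi\|_R=R^{-1}\|\phi\|_{L^2(B_R)} .$$

From now on $k=e^{i\pi/4}$, and we omit it as a subscript. Then

$$\mathcal L\chi=i\,(\operatorname{curl}\hat v)(\beta^{1/4}\,\cdot)\ \text{ in }B_L,\qquad\|\chi\|_L\le CL^2 . \tag{2.8}$$

We compare $\chi$ with $\Psi$ at every scale between $1$ and $L$. The method is the compactness argument of Avellaneda and Lin [1]; see [19] for related estimates for singularly perturbed operators.

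*An energy estimate.* Let $R\ge1$, let $\zeta$ be a cut-off with $|\nabla^n\zeta|\le CR^{-n}$, and let $\phi$ be clamped. Then

$$\int_{\{\zeta=1\}}\big(|\nabla\phi|^2+|\nabla^2\phi|^2\big)\le C\int_{\operatorname{supp}\zeta}\big(R^{-2}|\phi|^2+R^2|\mathcal L\phi|^2\big). \tag{2.9}$$

To prove this, test $\mathcal L\phi$ with $\zeta^4\bar\phi$. The principal part is $\int\zeta^4(|\Delta\phi|^2+i|\nabla\phi|^2)$, whose modulus controls both terms. The other terms are absorbed by Young's inequality and

$$\int\zeta^2|\nabla\phi|^2\le C\int_{\operatorname{supp}\zeta}\big(\zeta^2|\phi||\Delta\phi|+R^{-2}|\phi|^2\big).$$

The full Hessian is recovered from $\|\nabla^2(\zeta^2\phi)\|_{L^2}=\|\Delta(\zeta^2\phi)\|_{L^2}$.

Estimate (2.9) gives compactness. Suppose that $R_n\to\infty$, that $h_n=R_n^{-2}\phi_n(R_n\,\cdot)$ is clamped and bounded in $L^2(B_1)$, and that $(\mathcal L\phi_n)(R_n\,\cdot)$ tends uniformly to a constant $i\gamma'$. Then a subsequence of $h_n$ converges in $L^2(B_{1/2})$ to some $h\in H^1(B_{1/2})$, with $-\Delta h=\gamma'$ and $h=0$ on the walls.

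Poincaré's inequality gives $\|W\|_R\le C$, so $R^{-2}\Psi(R\,\cdot)\to xy$ in $L^2(B_1)$. For large $R$ we may therefore define

$$a_\phi(R)=\frac{\int_{B_R}\phi\,xy}{\int_{B_R}\Psi\,xy},\qquad E_\phi(R)=R^{-2}\|\phi-a_\phi(R)\Psi\|_R .$$

Adding a multiple of $\Psi$ to $\phi$ does not change $E_\phi$. If $R'\le R$ are large and comparable, then

$$|a_\phi(R')-a_\phi(R)|+E_\phi(R')\le CE_\phi(R). \tag{2.10}$$

*Approximation at every scale.* We claim that there are $\vartheta\in(0,\frac12)$, $R_0\ge2$ and $C$ such that every clamped $\phi$ satisfies

$$E_\phi(\vartheta R)\le\tfrac12E_\phi(R)+C\|\mathcal L\phi\|_{L^\infty(B_R)}\qquad(R\ge R_0). \tag{2.11}$$

A harmonic function $h\in H^1(B_{1/2})$ that vanishes on the walls extends to a disc by odd reflection. Thus $h=h_1xy+O(r^4)$, where $h_1xy$ is its projection onto $xy$ on every $B_t$. We can therefore fix $\vartheta$ so that

$$\vartheta^{-2}\|h-h_1xy\|_\vartheta\le\tfrac14\|h\|_{L^2(B_{1/2})}$$

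for all such $h$.

If (2.11) failed, then by (2.10) we could find $R_n\to\infty$ and $\phi_n$ with

$$a_{\phi_n}(R_n)=0,\qquad E_{\phi_n}(R_n)=1,\qquad\|\mathcal L\phi_n\|_\infty\to0,\qquad E_{\phi_n}(\vartheta R_n)>\tfrac12 .$$

The compactness statement, with $\gamma'=0$, would then contradict the choice of $\vartheta$. This proves the claim. Iterating (2.11) down from $R=L$, and using (2.8) and (2.10), we obtain

$$E_\chi(R)\le C\qquad(R_0\le R\le L). \tag{2.12}$$

*The amplitude.* Write $a=a_\chi$. Let $R_n\to\infty$ with $R_n/L_n\to0$, and apply the compactness statement to $\chi-a(R_n)\Psi$, as (2.12) allows. Any limit satisfies $-\Delta h=\gamma$. Separating variables, its angular component along $xy$ is

$$\Big(\text{const}-\frac{2\gamma}\pi\log r\Big)xy .$$

It follows that $a(R_n/4)-a(R_n/2)\to\frac{2\gamma}\pi\log2$.

Thus, for any tolerance, all but a bounded number of the dyadic increments of $a$ between $R$ and $L$ lie within that tolerance of $\frac{2\gamma}\pi\log2$. The remaining increments are bounded, by (2.10) and (2.12), and $|a(L)|\le C$. Summing, we find that

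$$a(R)=\frac{2\gamma}\pi\log\frac LR\,\big(1+o(1)\big)\quad\text{as }L/R\to\infty,\ \text{ uniformly for }R\ge R_0 . \tag{2.13}$$

For any fixed $R\ge R_0$, the function $\chi-a(R)\Psi$ is bounded in $H^2(B_{R/2})$, by (2.9) and (2.12). Hence

$$\frac{\beta^{-1/2}\psi(\beta^{1/4}\,\cdot)}{\log(1/\beta)}\longrightarrow\frac\gamma{2\pi}\operatorname{Re}\Psi\quad\text{uniformly on bounded sets}. \tag{2.14}$$

By (2.4), the Moffatt coefficients converge too. By (2.5), that of $\operatorname{Re}\Psi$ is

$$A+\overline{A^*}=2A_0\cos\frac{\pi(\lambda-1)}4 .$$

This is nonzero, by Theorem 2.5 and because $\lambda$ is not real. So $\operatorname{Re}\Psi$ has a cascade. Fixing one of the cells from the proof of Lemma 2.2 and using (2.14), we see that for all small $\beta$ the optimal flow has an eddy at a distance comparable to $\beta^{1/4}$ from the corner.

*Absence of eddies further out.* Let $K$ be large, and consider a point $(R,y)$ with $0<y\le R$ and $K\le R\le L/K$. Points with $y>x$ are treated by exchanging the coordinates. Put

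$$a=a(5R),\qquad N=R^2+|a|,\qquad\phi=\chi-aX(x)X(y).$$

Since $\phi=(\chi-a\Psi)-2aW$, we have $\|\phi\|_{5R}\le CN$. On the rectangle $(R/2,2R)\times(0,4R)$, (2.8) and the exponential decay of $\mathcal L(X(x)X(y))$ give $|\mathcal L\partial_x^n\phi|\le C_nNR^{-n-2}$.

The derivatives $\partial_x^n\phi$ are clamped on $y=0$, so we may apply (2.9) to them in turn on shrinking rectangles. This bounds the root mean squares of $\nabla\partial_x^n\phi$ and $\nabla^2\partial_x^n\phi$ by $C_nNR^{-n-1}$. By Sobolev's inequality in $x$, the same bounds hold on the segment $\{R\}\times(0,3R)$.

On this segment let $z(y)=\phi_y(R,y)$ and $H=z''-iz$. Then

$$H'=\mathcal L\phi-\phi_{xxxx}-2\phi_{xxyy}+i\phi_{xx}$$

has root mean square at most $CN/R^2$, so $H$ varies by at most $CN/R$. Integration by parts shows that the average of $H$ against a smooth bump of width $R$ is also $O(N/R)$. Hence $|H|\le CN/R$.

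We have $z(0)=0$, and $|z(y_1)|\le CN/R$ at some $y_1\in(2R,3R)$. The Dirichlet Green's function of $d^2/dy^2-i$ on $(0,y_1)$ is bounded by $Ce^{-|y-y'|/\sqrt2}$. Therefore $z$, then $z''$, and then $z'$ are $O(N/R)$ on this interval, and so

$$|z(y)|\le C\min(1,y)\,N/R .$$

Finally,

$$\partial_y\operatorname{Re}\chi(R,y)=\operatorname{Re}\big(aX(R)(1-e^{-ky})\big)+\operatorname{Re}z(y).$$

Both $\operatorname{Re}(1-e^{-ky})$ and $|1-e^{-ky}|$ are comparable to $\min(1,y)$. As $K\to\infty$, (2.13) shows that $aX(R)=\operatorname{sign}(\gamma)\,|a|R\,(1+o(1))$ and that $N/R=o(|a|R)$. For a sufficiently large fixed $K$, the velocity at $(R,y)$ is therefore nonzero.

Undoing the scaling and enlarging $K$, we obtain our main result.

THEOREM 2.6. *Let $\omega=\pi/2$ and $\delta=0$, and let $\hat v$ be smooth with $\gamma=\operatorname{curl}\hat v(0)\ne0$. For any admissible boundary data, (2.14) holds as $\beta\to0$, and*

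$$c(\beta,0)\sim\frac{\gamma A_0}\pi\,\cos\frac{\pi(\lambda-1)}4\;\beta^{(1-\lambda)/4}\log\frac1\beta,$$

*where the constant factor is nonzero. There are $\beta_0,K>0$ such that, for every $\beta<\beta_0$, the optimal flow has*

*(i) a cascade;*

*(ii) an eddy contained in $K^{-1}\beta^{1/4}<r<K\beta^{1/4}$;*

*(iii) no stagnation point in $\Omega\cap\{K\beta^{1/4}<r<K^{-1}\}$.*

Now let $\hat p$ be smooth as well, and fix $\beta_1<\beta_0$. By Theorem 2.3, the function $\delta\mapsto c(\beta_1,\delta)$ is analytic on $[0,\infty)$. It is nonzero at $\delta=0$, so its zeros are isolated. For every $\delta$ that is not one of these zeros, the analytic function $c(\cdot,\delta)$ is not identically zero. Hence we have:

COROLLARY 2.7. *Let $\omega=\pi/2$, let $\hat v$ and $\hat p$ be smooth, and let $\operatorname{curl}\hat v(0)\neq0$. For any admissible boundary data there is a set $D\subset(0,\infty)$, finite in every bounded interval, with the following property. For each $\delta\in[0,\infty)\setminus D$, the optimal flow has a cascade for all but isolated $\beta$. In particular, it has a cascade for almost every $(\beta,\delta)$.*

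**3. Examples.** Table 3.1 summarizes Theorems 2.3 and 2.4. Below each angle, suitable desired states of the given class remove the cascade, with $45^\circ$ excluded in the first entry. Between that angle and $\omega_M$, if $c_0\ne0$, no desired state of the class removes it except at isolated $\beta$.

TABLE 3.1. *Critical corner angles for problem (1.1).*

| | smooth desired states | desired states in $L^2$ |
|---|---|---|
| velocity tracking, $\delta=0$ | $48.6^\circ$ | $81.9^\circ$ |
| velocity and pressure tracking, $\delta>0$ | $81.9^\circ$ | $126.3^\circ$ |

EXAMPLE 3.1. *Let $\Omega$ be an equilateral triangle driven along one side, and let the desired states be smooth at the opposite vertex. Suppose that $c_0\ne0$ and $p_0(0)\ne\hat p(0)$ there.*

The angle $60^\circ$ lies between $\omega_5$ and $\omega_3$. With $\delta=0$ the cascade survives for all but isolated $\beta$. With any fixed $\delta>0$, however small, the flow is eddy-free for all but isolated $\beta$.

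EXAMPLE 3.2. *Let $\Omega=(0,1)^2$, with $w=(0,-1)$ on the side $x=1$ and $w=0$ elsewhere. Take $\hat v=(y,-x)$ and $\hat p=0$. This is the control problem solved in [20].*

Here $\lambda\approx2.7396+1.1190i$ and $\operatorname{curl}\hat v=-2$, so Theorem 2.6 and Corollary 2.7 apply at both $(0,0)$ and $(0,1)$ with no further hypothesis. For almost every choice of weights, each of these corners retains infinitely many eddies.

For $\delta=0$ and small $\beta$, the outermost eddies of each cascade lie at a distance of order $\beta^{1/4}$ from the corner. Asymptotically, it takes a factor of $10^4$ in $\beta$ to shrink them tenfold. Meanwhile $|c|$ grows like $\beta^{-(\xi-1)/4}\log(1/\beta)$, so the Moffatt mode is confined to a smaller region but its coefficient is larger.

A change of desired pressure alters the outcome. Let $r_1$ and $r_2$ be the distances to the two corners, and take

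$$\hat p=r_1^{-1/2}+r_2^{-1/2}\in L^2(\Omega).$$

Since $3-\xi<\frac12$, Theorem 2.4(a) shows that the optimal flow is eddy-free at both corners for every $\beta>0$ and $\delta>0$. The size of the eddy-free neighbourhoods depends on the weights.

**4. Conclusions.** We have found the corner angles at which the optimal control in (1.1) becomes able to remove Moffatt eddies. The pressure term raises these angles because it gives the control a nonzero divergence, which slows its decay into the corner. At a right angle, with smooth desired states and a desired velocity of nonzero curl at the corner, the eddies survive for almost all weights. Under velocity tracking they then shrink at the exact rate $\beta^{1/4}$. The proof rests on a positivity identity which shows that the limiting corner flow contains the leading Moffatt mode.

All our results concern the continuous problem. We have not treated the critical angles themselves, the angle $45^\circ$ in Theorem 2.4(c), or the size of the eddies as $\beta\to0$ with $\delta>0$ fixed. Nor does Corollary 2.7 locate its exceptional set, so it does not settle an individual pair of weights such as $(10^{-2},1)$.
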